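# A Two-Step Secant Gradient Method of R-Order Greater than One for Smooth Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Stepsizes from a two-step secant condition are shown to make the gradient method superlinearly convergent in every finite dimension. The main method stores two secant pairs and a fixed number of scalars. It evaluates one gradient per iteration and uses no function values, line searches or problem constants. Let the objective be strongly convex, with a Lipschitz gradient and a Hessian that is Lipschitz near the minimizer. From every starting point, the method terminates or converges with R-order greater than $1+1/(9p(p+1))$, where $p$ is the number of distinct eigenvalues of the Hessian at the minimizer. A simpler method is R-superlinear on all strictly convex quadratics. In dimension $n\ge2$, no deterministic first-order method can guarantee an order above $n^{1/(n-1)}$ on the general class. Exact arithmetic is assumed, and the superlinear rates are asymptotic.

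**Keywords** BB gradient method · Multi-step secant condition · Superlinear convergence · R-order · Global convergence

**Mathematics Subject Classification** 65K05 · 90C20 · 90C25

## 1 Introduction

We ask how fast a method can converge if it moves only along the negative gradient and remembers only its last two steps. The steepest descent (SD) method is in general no better than linear. Orders above one are usually obtained by changing the direction, as in the restarted conjugate gradient method with exact line searches [1] or in Broyden's method [2].

Barzilai and Borwein [3] found that a secant stepsize alone gives superlinear convergence on two-dimensional quadratics, apart from exceptional starting points. Their (BB) method converges R-linearly on all strictly convex quadratics [4,5], but its worst-case factor is exactly that of SD [6]. Superlinear convergence survives on an open set of starting points in dimension three, for distinct and unequally spaced eigenvalues [7]. It fails on an open set of problems in every dimension $n\ge4$ [8].

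Related methods meet a similar obstacle. A simplified model of Dai and Fletcher [9] predicts a critical dimension above which convergence is linear. For the cyclic BB method, experiments place this dimension near twice the cycle length, and the rate proved for general nonquadratic functions is linear [10]. Gu [11] reviews the corresponding predictions for the limited memory SD method [12] and studies superlinear convergence of cyclic methods with Ritz stepsizes. The stepsizes of [13,14] give finite termination on quadratics in dimension two. Seeking a better stepsize, Zheng and Zheng [15] used the two-step secant condition of Ford and Moghrabi [16]. Their modified BB (MBB) stepsize has a free parameter, which they chose by experiment.

We show that two secant pairs suffice to remove the restriction on the dimension. We give a formula for the MBB parameter and accept the resulting stepsize only when the secant condition is nearly satisfied. This yields R-superlinear convergence on every strictly convex quadratic (Theorem 3.1). Our main result (Theorem 3.2) concerns a refinement that also controls how far each eigencomponent is reduced. On smooth strongly convex functions it has R-order greater than one from every starting point, and the guaranteed order does not depend on the condition number. To our knowledge, no gradient method with a fixed number of secant pairs and scalars was known to have this property in every dimension, even for quadratics.

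Section 2 describes the two methods, and Sect. 3 contains their analysis. Section 4 compares them with one-step secant methods and bounds the order that any first-order method can guarantee. Section 5 concludes.

## 2 Two-Step Secant Gradient Methods

We consider the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

under two assumptions.

**(A1)** $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/\mu$ and denote the minimizer by $x_*$.

**(A2)** There is a symmetric matrix $A$ with $\nabla f(x)=A(x-x_*)+O(\|x-x_*\|^2)$ as $x\to x_*$.

Assumption (A2) holds if the Hessian is Lipschitz near $x_*$. With $g_k=\nabla f(x_k)$, every iteration has the form

$$x_{k+1}=x_k-\alpha_k^{-1}g_k,\qquad \alpha_k>0, \tag{2}$$

and the method terminates if $g_k=0$. As in [15], we call $\alpha_k$ the stepsize, although a larger $\alpha_k$ gives a shorter step.

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The MBB stepsize is the least squares solution $\theta$ of $\theta(s_k-\psi_ks_{k-1})=y_k-\psi_ky_{k-1}$. We choose $\psi_k$ so that the vector on the left bisects the smaller angle between the lines of the last two steps. Put $\sigma_k=1$ if $s_k^Ts_{k-1}\ge0$ and $\sigma_k=-1$ otherwise, and define

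$$r_k=\frac{s_k}{\|s_k\|}+\sigma_k\frac{s_{k-1}}{\|s_{k-1}\|},\qquad w_k=\frac{y_k}{\|s_k\|}+\sigma_k\frac{y_{k-1}}{\|s_{k-1}\|},\qquad \theta_k=\frac{r_k^Tw_k}{r_k^Tr_k}. \tag{3}$$

Then $\sqrt2\le\|r_k\|\le2$. On a quadratic, $\theta_k$ is the Rayleigh quotient of $g_k-\gamma_kg_{k-1}$ with $\gamma_k=-\sigma_k\|g_k\|/\|g_{k-1}\|$. In contrast to [15], this parameter takes both signs.

**Algorithm 1.** Choose $x_0$, $\alpha_0>0$, $\alpha_1>0$ and $\beta\in(0,1)$. For $k\ge1$, put $\varepsilon_k=\exp(-k^\beta)$ and

$$\alpha_{k+1}=\begin{cases}\theta_k,&\text{if }\|w_k-\theta_kr_k\|\le\varepsilon_k\|w_k\|,\\ \alpha_k,&\text{otherwise.}\end{cases} \tag{4}$$

Algorithm 1 may wait a long time for a new stepsize when several eigencomponents of the gradient have similar sizes. The second method is designed to keep their sizes far apart. It perturbs an accepted $\theta_k$ on purpose, so that the dominant component is reduced by a known factor and lands at a prescribed size.

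Define the *level* of $x_k$ as

$$\Lambda_k=\ln(\|g_0\|/\|g_k\|),$$

and let $\Lambda$ denote the level of the current iterate. The method keeps a curvature estimate $M$. A *short step* is a step with $\alpha_k=M$. It is *good* if $2\|y_k\|^2\le Ms_k^Ty_k$. Otherwise it is *bad*, and $M$ is doubled after it. No step is ever undone.

**Algorithm 2.**

*Step 0.* Choose $x_0$. Let $M$ be the quotient $s^Ty/s^Ts$ for any two distinct points, so that $\mu\le M\le L$. Set $H=1$ and $D=0$.

*Step 1.* Take short steps until $\Lambda\ge H$. Set $S=\Lambda/2$.

*Step 2.* Take short steps, at least two, until the quantities $r,w,\theta$ formed by (3) from the last two steps satisfy

$$\eta:=\frac{\|w-\theta r\|}{M}\le e^{-\sqrt\Lambda}\le\frac{\theta}{M}. \tag{5}$$

*Step 3.* Update the *target* by

$$D\leftarrow\operatorname{median}\left\{\tfrac54\Lambda,\ \tfrac12D+\tfrac34\Lambda,\ \tfrac32\Lambda\right\}. \tag{6}$$

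Let $\ell$ be the least positive integer for which $\delta:=e^{-(D-\Lambda)/\ell}\ge\eta$. Take $\ell$ steps with the stepsize $(1+\delta)\theta$, and go to Step 2.

*Safeguard.* After each step taken in Step 2 or Step 3, increase $S$ by one. If $\Lambda<S$, or if the step was a bad short step, set $H$ to twice the highest level reached so far and go at once to Step 1.

We call one pass through Steps 2 and 3 a *cycle*. A cycle is *completed* if the safeguard does not interrupt it. An *attempt* is the part of the run from an exit from Step 1 to the next return, if there is one.

Several ingredients have precedents. Reusing a stepsize until $s$ and $y$ are nearly parallel is part of the adaptive cyclic BB method [10]. Short steps are used to expose eigenvectors in [17,18]. The vanishing tolerance resembles the forcing term of inexact Newton methods [19]. Combining two successive iterates is the classical remedy for opposite eigenvalues in the power method [20]. Following the logarithms of the largest components is the viewpoint of the model in [9].

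## 3 Convergence Analysis

Let $\lambda_1<\dots<\lambda_p$ be the distinct eigenvalues of $A$. They lie in $[\mu,L]$. Let $P_1,\dots,P_p$ be the orthogonal projections onto their eigenspaces. Unless stated otherwise, constants may depend on $f$ and on the initial data.

We begin with two lemmas used for both methods. The first says that a constant stepsize quickly produces an almost exact two-step secant equation, even under perturbations.

**Lemma 3.1** *Let $a>0$ and $B=I-A/a$. There is a constant $C=C(A,a)$ such that the following holds for all sufficiently small $\xi>0$. Let $N\ge C\ln(1/\xi)$, and let $z_0,\dots,z_N$ be nonzero vectors with $\|z_{t+1}-Bz_t\|\le\xi\|z_t\|$. Put $u_t=z_t/\|z_t\|$. Then, for some $t<N$ and both signs $\sigma=\pm1$,*

$$\min_{\lambda\in\mathbb R}\|(A-\lambda I)(u_{t+1}+\sigma u_t)\|\le C\xi.$$

*Proof* Let $\tau_1<\dots<\tau_\nu$ be the distinct values of $|1-\lambda_i/a|$, and let $V_l=\ker(B^2-\tau_l^2I)$. For $1\le l<\nu$, let $R_l(t)\in[0,\infty]$ be the norm of the part of $z_t$ in $V_{l+1}+\dots+V_\nu$, divided by the norm of its part in $V_1+\dots+V_l$. The hypothesis gives

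$$R_l(t+1)\ge\phi_l(R_l(t)),\qquad \phi_l(R)=\frac{(\tau_{l+1}-\xi)R-\xi}{\tau_l+\xi+\xi R}.$$

For small $\xi$, the function $\phi_l$ is increasing. Fix $C_1>0$ and $c>0$ such that $\tau_{l+1}-2/C_1\ge(1+c)(\tau_l+2/C_1)$ for all $l<\nu$, and let $\zeta=C_1\xi<1$. Then

$$\phi_l(R)\ge(1+c)R\qquad\text{for }\zeta\le R\le1/\zeta.$$

Call a ratio *low* if it is below $\zeta$, and *high* if it is above $1/\zeta$. Once $R_l$ is not low, it becomes high within $O(\ln(1/\xi))$ steps and then stays high. Hence, for $C$ large enough, there is a $t<N$ such that each $R_l$ is either low at both $t$ and $t+1$, or high at both.

Set $R_0=\infty$ and $R_\nu=0$, and take the first $l$ for which $R_l$ is low at these times. Then $u_t$ and $u_{t+1}$ lie within $2\zeta$ of $V_l$. If $\tau_l=0$, then $V_l$ is an eigenspace of $A$ and the claim follows. Otherwise $\|Bu_t\|=\tau_l+O(\xi)$, so $u_{t+1}=Bu_t/\tau_l+O(\xi)$. Therefore

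$$(B-\sigma\tau_lI)(u_{t+1}+\sigma u_t)=\tau_l^{-1}(B^2-\tau_l^2I)u_t+O(\xi)=O(\xi),$$

and we take $\lambda=a(1-\sigma\tau_l)$. □

**Lemma 3.2** *Suppose that $\|w_k-Ar_k\|\le\xi$ and $\|w_k-\theta_kr_k\|\le\zeta$, with $\xi+\zeta$ sufficiently small. Then there are an index $i$ and a time $t\in\{k-1,k\}$ such that*

$$|\theta_k-\lambda_i|=O(\zeta^2+\xi),\qquad \|P_ig_t\|\ge\tfrac23\|g_t\|.$$

*Proof* Let $\lambda_i$ be an eigenvalue nearest to $\theta_k$. Every other eigenvalue is at least half the smallest spectral gap away from $\theta_k$. Since $\|(A-\theta_kI)r_k\|\le\xi+\zeta$, we get $\|(I-P_i)r_k\|=O(\xi+\zeta)$. Thus the Rayleigh quotient of $r_k$ is $\lambda_i+O((\xi+\zeta)^2)$, and it differs from $\theta_k$ by at most $\xi$.

Moreover, $\|P_ir_k\|\ge\sqrt2-O(\xi+\zeta)\ge4/3$. Since $r_k$ is a signed sum of $g_{k-1}/\|g_{k-1}\|$ and $g_k/\|g_k\|$, the second claim follows. □

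These lemmas already settle the behavior of the first method.

**Theorem 3.1** *Let $f$ be a strictly convex quadratic whose Hessian has $p$ distinct eigenvalues. For all initial data, Algorithm 1 either terminates or satisfies*

$$\|g_k\|\le\exp\left(-\frac{k^{1+\beta}}{6p}\right)\qquad\text{for all sufficiently large }k.$$

*Proof* Assume that the method does not terminate. Here $w_k=Ar_k$, so $\|w_k\|$ lies between two positive constants. Call $k$ *accepted* if it passes the test in (4). Note that $\varepsilon_t=\varepsilon_k^{1+o(1)}$ whenever $t=k+O(k^\beta)$.

Infinitely many indices are accepted. Otherwise the stepsize is eventually a constant $a$. Lemma 3.1, started at a large time $k$ with $\xi=\varepsilon_k^{3/2}$, then gives an index $t=k+O(k^\beta)$ with residual $O(\varepsilon_k^{3/2})=o(\varepsilon_t)$, and this index is accepted.

Let $k$ be a large accepted index. Lemma 3.2 gives an $i$ with $|\theta_k-\lambda_i|=O(\varepsilon_k^2)$. While this stepsize is in use, the gradients satisfy the hypothesis of Lemma 3.1 with $a=\lambda_i$ and $\xi=\varepsilon_k^{3/2}$. The next acceptance therefore occurs within $O(k^\beta)$ steps. Give the label $i$ to each step $t$ that uses the stepsize accepted at $k$. Such a step satisfies

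$$|1-\lambda_i/\alpha_t|\le\varepsilon_t. \tag{7}$$

Now let $N$ be large. Some label $i$ occurs at least $(N/2-1)/p$ times in $[N/2,N)$. Apply Lemma 3.2 to the acceptance that produced the last of these steps. It gives a time $t<N$ with $\|g_t\|\le\frac32\|P_ig_t\|$, and all but $O(N^\beta)$ of these steps precede $t$. In particular, at least $N/(3p)$ of them precede $t$.

There is a constant $C_0\ge1$ with $\|I-A/\alpha_k\|\le C_0$ for all $k$. By (7),

$$\|g_N\|\le\tfrac32C_0^{N-t}\|P_ig_t\|\le\tfrac32C_0^N\|g_0\|\exp\left(-\frac{N}{3p}\Big(\frac N2\Big)^\beta\right).$$

Since $2^\beta<2$, the result follows. □

We turn to Algorithm 2 and first record some elementary bounds. Under (A1), the standard inequalities $s_k^Ty_k\ge\mu\|s_k\|^2$ and $\|y_k\|^2\le Ls_k^Ty_k$ hold. A bad step thus requires $M<2L$. Consequently $\mu\le M<4L$ throughout, and there are at most $\log_2(4\kappa)$ bad steps. Since $M$ takes finitely many values, constants may also depend on $M$.

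In a good step we have $g_k=-Ms_k$ and $\|y_k\|\le\frac12M\|s_k\|=\frac12\|g_k\|$. Also,

$$\|g_{k+1}\|^2=\|g_k\|^2-2Ms_k^Ty_k+\|y_k\|^2\le\Big(1-\frac{3\mu}{2M}\Big)\|g_k\|^2.$$

Hence

$$\frac1{6\kappa}\le\Lambda_{k+1}-\Lambda_k\le\ln2\qquad\text{for a good step}, \tag{8}$$

while the Lipschitz condition gives

$$\Lambda_{k+1}\ge\Lambda_k-\ln(1+L/\alpha_k)\qquad\text{for every step}. \tag{9}$$

By (8), each visit to Step 1 is finite. So is each visit to Step 2, since there $S$ grows faster than $\Lambda$. Finally, if (A2) holds, $\alpha_k\ge\mu/2$ and $g_k$ is small, then

$$y_k=As_k+O(\|g_k\|^2),\qquad g_{k+1}=(I-A/\alpha_k)g_k+O(\|g_k\|^2). \tag{10}$$

We refer to $P_ig$ as *mode $i$* of the gradient $g$, and to $X_i=\ln(\|g_0\|/\|P_ig\|)$ as its level. Thus $X_i\in[\Lambda,\infty]$ and $\Lambda=\min_iX_i+O(1)$. The next lemma says that a cycle moves one dominant mode to the target and hardly affects the other large modes.

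**Lemma 3.3** *Assume (A1) and (A2), and consider a cycle that starts at a sufficiently high level $E$. It has $O(\sqrt E)$ steps, during which $\Lambda\ge E-O(\sqrt E)$.*

*Suppose that the cycle is completed. Let $D$ be its target, and let $X_l$ and $X_l'$ be the levels of mode $l$ at its start and end. Then $\frac54E\le D\le\frac32E+O(\sqrt E)$, and there is a mode $i$ with $\lambda_i\ne M$, called the selected mode, such that*

(a) $X_i=E+O(\sqrt E)$ *and* $X_i'=D+O(\sqrt E)$;

(b) $\min\{X_l',2E\}=\min\{X_l,2E\}+O(\sqrt E)$ *if $l\ne i$ and $\lambda_l\ne M$;*

(c) $X_l'\ge2E-O(\sqrt E)$ *if $\lambda_l=M$.*

*Proof* Consider Step 2, up to a possible interruption. The level does not decrease, so (10) gives $\|w-Ar\|=O(e^{-E})$ and $\theta\ge\mu-o(1)$. Apply Lemma 3.1 with $a=M$ and $\xi=e^{-2\sqrt E}$. Unless Step 2 has already ended, we obtain $\eta=O(e^{-2\sqrt E})$ within $O(\sqrt E)$ steps. By (8), the level is then $E+O(\sqrt E)$, so (5) holds.

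Suppose that Step 3 is reached, at level $\bar E$. Then $E\le\bar E\le E+O(\sqrt E)$, and (6) gives the bounds on $D$. Lemma 3.2 provides a mode $i$ and one of the last two steps, say step $t_0$, with

$$|\theta-\lambda_i|=O(\eta^2+e^{-E}),\qquad \|P_ig_{t_0}\|\ge\tfrac23\|g_{t_0}\|. \tag{11}$$

That step was good, so $M/2\ge\|y_{t_0}\|/\|s_{t_0}\|\ge\frac23\lambda_i-o(1)$. In particular, $\lambda_i<M$.

In Step 3 we have $\bar E/4\le D-\bar E\le\bar E/2$ and $\eta\le e^{-\sqrt{\bar E}}$. Hence $\ell\le\lceil\sqrt{\bar E}/2\rceil$, and

$$\max\{\eta,e^{-\bar E/2}\}\le\delta=o(1).$$

By (11), $|\theta-\lambda_i|=o(\delta)$. For $\alpha=(1+\delta)\theta$, it follows that

$$1-\lambda_i/\alpha=\delta(1+o(1)),\qquad 1-\lambda_l/\alpha=1-\lambda_l/\lambda_i+o(1)\quad(l\ne i). \tag{12}$$

The cycle therefore has $O(\sqrt E)$ steps, all with stepsize at least $\mu/2$. The lower bound on the level follows from (9).

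Let the cycle start at time $k$, and put $\pi_l(t)=\prod_{j=k}^{t-1}(1-\lambda_l/\alpha_j)$. Summing the errors in (10) over $O(\sqrt E)$ steps gives, throughout the cycle,

$$\|P_lg_t-\pi_l(t)P_lg_k\|\le e^{-2E+O(\sqrt E)}. \tag{13}$$

For $l=i$ and $t=t_0$, this and (11) yield $X_i=E+O(\sqrt E)$. At the end of a completed cycle, (12) gives

$$\ln|\pi_i|=\ell\ln\delta+O(\sqrt E)=-(D-E)+O(\sqrt E).$$

Since $D\le\frac32E+O(\sqrt E)$, the error in (13) is negligible for mode $i$, which proves (a). For $l\ne i$, we have $\ln|\pi_l|=O(\sqrt E)$ if $\lambda_l\ne M$, and $\pi_l=0$ if $\lambda_l=M$. Thus (13) also proves (b) and (c). □

**Lemma 3.4** *Assume (A1) and (A2). Let $E_0,E_1,\dots$ be the starting levels of consecutive cycles in one attempt, and let $D_0,D_1,\dots$ be their targets. If $E_0$ is sufficiently high, then*

$$E_j-O(\sqrt{E_j})\le E_{j+1}\le D_j+O(\sqrt{E_j}), \tag{14}$$

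$$E_{j+p}\ge\tfrac65E_j, \tag{15}$$

*whenever these cycles exist. If, in addition, cycle $0$ is the first of the attempt, then only a bad step can trigger the safeguard in this attempt.*

*Proof* Suppose that $E_j$ is high. Lemma 3.3 gives (14). In particular, the starting levels of any bounded number of consecutive cycles are comparable.

Consider cycles $j,\dots,j+p-1$. By (a) and (b), a mode selected in one of them keeps a level of at least $\frac54E_j-O(\sqrt{E_j})$ for the rest of this group. If some mode is selected twice, then (a) shows that the cycle of its second selection starts at such a level. Otherwise every mode is selected once. In both cases $E_{j+p}\ge\frac54E_j-O(\sqrt{E_j})$, which gives (15).

By induction, all $E_j$ remain high enough for these estimates. Moreover, for every cycle $J$,

$$E_J\ge\tfrac9{10}E_0,\qquad \sum_{j\le J}\sqrt{E_j}=O(\sqrt{E_J}).$$

If cycle $0$ opens the attempt, then throughout cycle $J$ we have

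$$S\le\tfrac12E_0+O(\sqrt{E_J})\le\tfrac59E_J+O(\sqrt{E_J}).$$

On the other hand, $\Lambda\ge E_J-O(\sqrt{E_J})$. Hence $\Lambda<S$ never occurs. □

We can now prove the main theorem.

**Theorem 3.2** *Let $f$ satisfy (A1), and let Algorithm 2 start from any point.*

(i) *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$, the inequality $\|g_k\|\le\varepsilon\|g_0\|$ holds for some*

$$k\le C\kappa\left(\ln(1/\varepsilon)+\ln^2(4\kappa)\right).$$

(ii) *Suppose that (A2) also holds and that $A$ has $p$ distinct eigenvalues. Then either the method terminates, or there is a constant $c>0$ such that, for all sufficiently large $k$,*

$$\|x_k-x_*\|\le\exp(-c\,\omega^k),\qquad \omega=\Big(\frac54\Big)^{\frac1{2p(p+1)}}>1+\frac1{9p(p+1)}.$$

*Proof* (i) Put $K=\ln(4\kappa)$ and $E=\max\{1,\ln(1/\varepsilon)\}$. Consider a finite initial segment of the run in which all levels are below $E$. Let $F_\nu$ be the highest level in this segment up to the end of the $\nu$th attempt. Then $F_1\ge1$ and $F_{\nu+1}\ge2F_\nu$. So there are at most $1+\log_2E$ attempts, and $\sum_\nu F_\nu\le2E$.

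By the safeguard, attempt $\nu$ has at most $F_\nu+1$ steps. Its last step starts at a positive level and, by (5), has stepsize at least $\mu e^{-\sqrt{F_\nu}}$. By (9), it ends at a level of at least $-K-\sqrt{F_\nu}$. The next visit to Step 1 must therefore gain at most $3F_\nu+K$ in level, plus $K$ for each bad step it contains. The first visit must gain at most $1$, plus the same allowance for bad steps.

There are $O(K)$ bad steps in all. By (8), the length of the segment is

$$O\big(\kappa(E+K\ln(2E)+K^2)\big)=O\big(\kappa(E+K^2)\big),$$

with absolute constants. This proves (i).

(ii) Assume that the method does not terminate. The starting level at least doubles from one attempt to the next, and there are finitely many bad steps. By Lemma 3.4, some attempt therefore lasts forever. In it, $M$ is constant, all cycles are completed, and $\Lambda\ge S\to\infty$. Lemmas 3.3 and 3.4 thus apply to all its late cycles. Below, $j$ is large, and $\approx$ denotes equality up to $O(\sqrt{E_j})$.

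*The targets are well separated.* By (14) and Lemma 3.3,

$$E_j-O(\sqrt{E_j})\le D_{j-1}\le\tfrac32E_j+O(\sqrt{E_j}).$$

Hence (6) gives

$$D_j\approx\tfrac12D_{j-1}+\tfrac34E_j. \tag{16}$$

The increments $h_j=D_j-D_{j-1}$ therefore satisfy

$$h_j\ge-O(\sqrt{E_j}),\qquad h_{j+1}\approx\tfrac12h_j+\tfrac34(E_{j+1}-E_j).$$

Iterating $p$ times and using (14), we obtain

$$h_{j+p}\ge2^{-p}(E_{j+p}-E_j)-O(\sqrt{E_j}).$$

By (15), there is a constant $c_1>0$ such that, for all large $j$,

$$D_j\ge(1+c_1)D_{j-1}. \tag{17}$$

*The modes are selected in cyclic order.* Consider a mode $l$ with $\lambda_l\ne M$ whose level at the start of cycle $j$ is at most $\frac74E_j$. By Lemma 3.3(b), it keeps this level up to $O(\sqrt{E_j})$ for the next $4p$ cycles, or until it is selected. However, $E_{j+4p}>2E_j$ by (15), and no mode has a level below $\Lambda$. So mode $l$ is selected within $4p$ cycles.

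Let $Q$ be the set of modes selected infinitely often, and let $m=|Q|\le p$. Late cycles select only modes in $Q$. A mode $l\notin Q$ with $\lambda_l\ne M$ must then have level above $\frac74E_j$ at the start of cycle $j$. If $\lambda_l=M$, Lemma 3.3(c) gives the lower bound $2E_{j-1}-O(\sqrt{E_j})$. In either case,

$$X_l\ge\big(\tfrac43-o(1)\big)E_j\qquad(l\notin Q). \tag{18}$$

A mode selected in a late cycle $t$ leaves that cycle at level $D_t+O(\sqrt{E_t})\le\frac74E_{t+1}$. By the argument above, it stays at that level, up to $O(\sqrt{E_t})$, until it is selected again within $4p$ cycles. At the start of cycle $j$, each mode in $Q$ thus has level $\approx D_t$, where $t$ is the cycle of its last selection.

By (17) and Lemma 3.3(a), cycle $j$ selects the mode whose last selection is the oldest. The modes in $Q$ are therefore eventually selected in cyclic order. Their levels at the start of cycle $j$ are $\approx D_{j-m},\dots,D_{j-1}$, and (16) becomes

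$$E_j\approx D_{j-m},\qquad D_j\approx\tfrac12D_{j-1}+\tfrac34D_{j-m}. \tag{19}$$

*The targets have a limiting ratio.* Let $q>1$ be the unique positive solution of $\frac12q^{-1}+\frac34q^{-m}=1$. From $q^m=\frac12q^{m-1}+\frac34$ we get

$$\tfrac54\le q^m<\tfrac32,\qquad q\le\tfrac54. \tag{20}$$

Put $v_j=D_j/q^j$ and $a=1/(2q)$. By (19),

$$v_j=\big(av_{j-1}+(1-a)v_{j-m}\big)(1+e_j),\qquad e_j=O(E_j^{-1/2}).$$

By (15), $\sum|e_j|<\infty$. Hence $v_j$ stays between two positive constants.

The vector $(v_j,\dots,v_{j-m+1})^T$ thus evolves by a fixed stochastic matrix, with summable additive errors. This matrix is irreducible and has a positive diagonal entry, so its powers converge to a matrix with equal rows. It follows that $v_j$ has a positive limit.

*The cycles have bounded length.* Let $i$ be the mode selected in cycle $j$. By (18)–(20) and the convergence of $v_j$, all other modes start this cycle at levels of at least $(q-o(1))E_j$. By (8) and (10), after two short steps we have

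$$\|(I-P_i)r\|\le e^{-(q-1-o(1))E_j},\qquad \|w-Ar\|=O(e^{-E_j}).$$

Thus $\eta\le e^{-(q-1-o(1))E_j}$, and (5) holds at once.

In Step 3, $D_j-\Lambda=(q^m-1+o(1))E_j$. By (20),

$$\frac{q^m-1}{q-1}=1+q+\dots+q^{m-1}<\tfrac32m.$$

Hence $e^{-(D_j-\Lambda)/(2m)}\ge\eta$, so $\ell\le2m$. Every late cycle therefore has at most $2m+2$ steps.

Finally, if $x_k$ belongs to cycle $j$, then $j\ge k/(2m+2)-O(1)$. For some constants $c_2,c_3>0$,

$$\Lambda_k\ge E_j-O(\sqrt{E_j})\ge c_2q^j\ge c_3\Big(\frac54\Big)^{\frac{k}{2m(m+1)}}\ge c_3\,\omega^k.$$

Since $\|x_k-x_*\|\le\|g_0\|e^{-\Lambda_k}/\mu$, the error bound follows. The lower bound on $\omega$ holds because $\frac12\ln\frac54>\frac19$. □

## 4 Comparisons with Other Methods

Our comparisons are analytical, and we report no numerical experiments. The first shows why the second secant pair is needed in Algorithm 1.

Take the quadratic with $A=\operatorname{diag}(1,3)$ and $g_0=(1,1)^T$. Suppose that each $\alpha_k$ is the Rayleigh quotient of one of $g_0,\dots,g_k$, as in the SD and BB methods and their cyclic variants. Then $\alpha_k=2$ and $g_k=2^{-k}(1,(-1)^k)^T$ for all $k$. No acceptance test can make such a method superlinear here.

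For Algorithm 1 with $\alpha_0=\alpha_1=2$, both $r_1$ and $r_2$ are multiples of $(1,0)^T$, so $\alpha_2=\alpha_3=1$. Then $g_3$ and $g_4$ are multiples of $(0,1)^T$, which gives $\alpha_5=3$ and $g_6=0$.

The order in Theorem 3.2 tends to one as $p$ grows. Such a loss is unavoidable, even with unlimited memory and arbitrary search directions. The proof uses the resisting oracle technique of Nemirovski and Yudin [21].

**Proposition 4.1** *Let $n\ge2$, and consider a deterministic method that chooses each $x_k$ from the values and gradients at $x_0,\dots,x_{k-1}$. There are a function $f$ on $\mathbb R^n$, with Lipschitz Hessian and $\frac12I\preceq\nabla^2f\preceq\frac32I$, and a constant $C$ such that*

$$\|x_k-x_*\|\ge\exp\big(-C\,n^{k/(n-1)}\big)\qquad\text{for all }k.$$

*Proof* We construct $f$ in stages of $n-1$ queries. At the start of a stage, the current function $f$ is quadratic, with Hessian $G$, on a ball of radius $\rho$ about its minimizer $z$. This ball contains no earlier query. Initially $f(x)=\frac12\|x\|^2$ and $\rho=\rho_0$ is small.

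Fix a smooth function $\chi$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Choose $\bar x$ with $\|\bar x-z\|=\rho/8$. For symmetric $T$ with $\|T\|\le n\rho$, let

$$f_T(x)=f(x)+\tfrac12\chi\Big(\frac{x-z}{\rho}\Big)(x-\bar x)^TT(x-\bar x).$$

The added term has second derivatives $O(\rho)$ and third derivatives $O(1)$, with constants depending only on $n$ and $\chi$. Its third derivatives vanish outside the shell $\rho/2\le\|x-z\|\le\rho$. The radii will at least halve at each stage, so for small $\rho_0$ all Hessians stay between $\frac12I$ and $\frac32I$. The minimizer $z_T$ of $f_T$ lies within $\rho/4$ of $z$ and satisfies

$$(G+T)(z_T-\bar x)=G(z-\bar x). \tag{21}$$

Put $d_t=(\rho/8)^{t+1}$. After $t$ queries of the stage, we maintain a matrix $T$ and a $t$-dimensional subspace $W$ with three properties: all answers agree with $f_T$, these $t$ queries lie in $\bar x+W$, and $\operatorname{dist}(z_T-\bar x,W)\ge d_t$. For $t=0$, take $T=0$ and $W=\{0\}$.

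Let $t\le n-2$. Enlarge $W$ to a subspace $W'$ of dimension $t+1$ such that the next query lies in $\bar x+W'$. Put $v=z_T-\bar x$. If $\operatorname{dist}(v,W')\ge d_{t+1}$, keep $T$.

Otherwise, choose unit vectors $u\in W'\cap W^\perp$ and $u'\perp W'$. Then $|u^Tv|\ge d_t/2$ and $|u'^Tv|<d_{t+1}$. Replace $T$ by $T'=T+\Delta$, where $\Delta=\rho(uu'^T+u'u^T)$. Since $\Delta$ vanishes on $W$, no earlier answer changes. By (21), $v$ is replaced by $v'=v-(G+T')^{-1}\Delta v$, and

$$|u'^Tv'|\ge\tfrac13\rho d_t-(1+2\rho)d_{t+1}\ge d_{t+1}.$$

In either case, answer the new query with the current function. The three properties are preserved, and the matrix has norm at most $(t+1)\rho$.

After $n-1$ queries, start the next stage about the current minimizer, with radius $\rho'=\frac12(\rho/8)^n$. All queries so far are at distance at least $2\rho'$ from this center.

The functions converge in $C^2$. The shells are disjoint, so the limit has a Lipschitz Hessian. Its minimizer lies in all the nested balls. Each query of stage $j$ is therefore at least $\rho_{j+1}$ away from $x_*$. Since $\ln(1/\rho_j)=O(n^j)$, the result follows. □

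## 5 Conclusions

Fixed memory does not impose a critical dimension on gradient methods. With a suitable parameter and an acceptance test, the MBB stepsize is R-superlinear on every strictly convex quadratic. Controlling how far each eigencomponent is reduced gives R-order greater than one on every function satisfying (A1) and (A2), from every starting point. The same method keeps the $O(\kappa\ln(1/\varepsilon))$ complexity of SD up to an additive term.

The superlinear phase may begin at an accuracy beyond standard floating-point precision, so we make no claim of practical superiority. For $p=n$, our order is $1+\Theta(n^{-2})$, while Proposition 4.1 allows at most $1+O(n^{-1}\ln n)$. The best order attainable with two secant pairs remains open.
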